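# Do deep ResNets need representation coverage to match linear predictors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie proved that, under two geometric conditions, a critical point of the risk of a deep residual network (ResNet) is no worse than the best linear predictor or has a direction of negative curvature. We give a short proof of this theorem that uses only one of the two conditions. By a small change of parameters, we make the network compute an *exact* convex combination of a nearby network and a given linear predictor. One application of convexity then yields the result. The proof has no case analysis and computes no gradient, Jacobian or Hessian. It shows that the "representation coverage" condition is redundant, and that convexity is the only property of the loss that is needed. An example with two data points shows that the remaining "parameter coverage" condition cannot be dropped.

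## 1 Introduction

A ResNet [2] is a composition of blocks $x\mapsto x+\Phi(x)$ followed by an output layer. When all the residual parts $\Phi$ vanish, the network is a linear predictor. It is therefore natural to hope that training does not get stuck at a point worse than the best linear predictor. Because the risk is nonconvex, this needs a proof.

Shamir [5] gave such a proof for local minima of networks with one block, and Kawaguchi and Bengio [3] extended the result to vector-valued outputs. With several blocks there is a new obstacle: changing one block changes the input of all later ones. Yun, Sra and Jadbabaie [7] overcame it under two conditions. *Parameter coverage* asks that the input matrices of blocks $2,\dots,L$ share a nonzero kernel vector. *Representation coverage* asks that a weighted second moment matrix of the last hidden layer be invertible. Chen et al. [1] later studied a related model whose hidden layers may be wider than the input.

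The proof in [7], which is the only proof of that theorem known to us, has two cases. If the output weights lie outside the span of the rows of the input matrices, it expands the gradient into products of Jacobians. Otherwise, it expands the loss to second order for each block and minimizes the resulting quadratic form by inverting the second moment matrix. This leads to our question: *can one construction replace both computations?*

Another line of work studies landscapes by passing between parameters and the functions they represent. Venturi, Bandeira and Bruna [6] obtain descent paths from convexity in function space. Levin, Kileel and Boumal [4] characterize the parametrizations that send second-order critical points to stationary points. Our proof shares this viewpoint, but it invokes no result from any of the papers above.

### 1.1 Summary of contributions

Section 3 presents two examples on the same dataset.

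- The first displays the idea of the proof in one dimension.
- The second shows that the theorem of [7] is false without parameter coverage.

Section 4 states the main result, and Appendix A contains its complete proof.

- We prove the theorem of [7] from one algebraic identity and one convexity inequality.
- The proof needs neither representation coverage nor derivatives of the loss.

## 2 Preliminaries

For an input $x\in\mathbb R^{d_x}$, a ResNet with $L$ blocks and parameters $\theta$ computes

$$
h_0(x)=x,\qquad h_l(x)=h_{l-1}(x)+\Phi^l_\theta(h_{l-1}(x))\quad(1\le l\le L),\qquad f_\theta(x)=w^Th_L(x).
$$

Fix a distribution $\mathcal P$ of pairs $(x,y)$ and a real-valued loss $\ell(p;y)$. The risk of the network and the best linear risk are

$$
\mathfrak R(\theta):=\mathbb E\,[\ell(f_\theta(x);y)],\qquad
\mathfrak R_{\rm lin}:=\inf_{t\in\mathbb R^{d_x}}\mathbb E\,[\ell(t^Tx;y)].
$$

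These expectations are over $\mathcal P$ and, as in [7], are taken to be well defined. We write $\operatorname{col}(M)$ for the column space of a matrix and $\lambda_{\min}(M)$ for the least eigenvalue of a symmetric matrix.

If $\theta^*$ is a critical point at which $\mathfrak R$ is twice differentiable, Taylor's theorem gives

$$
\mathfrak R(\theta^*+\delta)=\mathfrak R(\theta^*)+\tfrac12\,\delta^T\nabla^2\mathfrak R(\theta^*)\,\delta+o(\|\delta\|^2).\tag{1}
$$

This is the only fact from calculus that the main proof uses.

## 3 Motivating examples

Both examples use the loss $\ell(p;y)=(p-y)^2$ and the uniform distribution on the two points $(x,y)=(0,0)$ and $(1,1)$. Thus

$$
\mathfrak R(\theta)=\tfrac12 f_\theta(0)^2+\tfrac12\,(f_\theta(1)-1)^2,
$$

and the predictor $x\mapsto x$ attains $\mathfrak R_{\rm lin}=0$. The main proof does not depend on this section.

### 3.1 Mixing in a linear predictor escapes a saddle

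The one-block network $f(x)=w(x+v_1)$ has a critical point at $(w,v_1)=(0,-1)$, with risk $1/2$. There $v_1$ has no effect on the output.

First move $w$ to a small $s>0$. This raises the risk to $(1+s^2)/2$, but it lets $v_1$ act on the output. Now take $0<\tau<1$ and set $w=(1-\tau)s+\tau$ and $v_1=-1+\tau/w$. The network becomes

$$
f(x)=(1-\tau)\cdot s(x-1)+\tau\cdot x,
$$

a convex combination of the previous network and the best linear predictor. Its risk is $(1-\tau)^2(1+s^2)/2$.

For $\tau=s^2$, the parameters have moved by $O(s)$ and the risk is $1/2-s^2/2+O(s^4)$. By (1), the Hessian has a negative eigenvalue. The proof in Appendix A makes the same two moves in a general network.

### 3.2 Parameter coverage cannot be dropped

Append a second block to the network above:

$$
h_1(x)=x+v_1,\qquad h_2(x)=h_1(x)+v_2\big(u_2h_1(x)+(u_2h_1(x))^2\big),\qquad f_\theta(x)=w\,h_2(x).
$$

When $u_2\neq0$, the input matrix of the second block has trivial kernel, so parameter coverage fails.

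**Proposition 1.** *The point $\theta^*=(w,v_1,v_2,u_2)=(0,-1,-1,1)$ is critical, has a positive semidefinite Hessian, and satisfies $\mathfrak R(\theta^*)>\mathfrak R_{\rm lin}$. Representation coverage holds there, that is, $\mathbb E[\ell''(f_{\theta^*}(x);y)\,h_2(x)^2]\ne0$.*

*Proof.* At $\theta^*$ we have $h_2(x)=-(x-1)^2$, so the expectation equals $1$. For $\theta=\theta^*+\delta$, we have $f_\theta(0)=-w+O(\|\delta\|^2)$. Also,

$$
f_\theta(1)=w\,(1+v_1)\,\big(1+v_2u_2+v_2u_2^2(1+v_1)\big)=O(\|\delta\|^3),
$$

because each of the three factors vanishes at $\theta^*$. Hence the polynomial $\mathfrak R$ satisfies $\mathfrak R(\theta)=\frac12+\frac12w^2+O(\|\delta\|^3)$, which gives the other claims. ∎

## 4 Parameter coverage alone is enough

### 4.1 Problem setup

We use the architecture of [7, Section 4.1], whose residual parts are

$$
\Phi^1_\theta(h)=V_1\phi^1_z(h),\qquad \Phi^l_\theta(h)=V_l\,\phi^l_z(U_lh)\quad(2\le l\le L).
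$$

Here $V_l\in\mathbb R^{d_x\times n_l}$ and $U_l\in\mathbb R^{m_l\times d_x}$. The maps $\phi^l_z:\mathbb R^{m_l}\to\mathbb R^{n_l}$, with $m_1=d_x$, are arbitrary and may share the parameters $z$. The full parameter vector is $\theta=(w,V_1,V_2,U_2,\dots,V_L,U_L,z)$.

**Assumption 1.** For every $y$, the function $p\mapsto\ell(p;y)$ is convex.

### 4.2 Theorem statement and discussion

**Theorem 2.** *Under Assumption 1, let $\theta^*=(w^*,V_1^*,V_2^*,U_2^*,\dots,V_L^*,U_L^*,z^*)$ be a critical point of $\mathfrak R$ at which $\mathfrak R$ is twice differentiable. Suppose that the parameter coverage condition holds:*

$$
\operatorname{col}\big(\begin{bmatrix}(U_2^*)^T&\cdots&(U_L^*)^T\end{bmatrix}\big)\ne\mathbb R^{d_x}.\tag{2}
$$

*Then $\mathfrak R(\theta^*)\le\mathfrak R_{\rm lin}$ or $\lambda_{\min}(\nabla^2\mathfrak R(\theta^*))<0$.*

The proof is in Appendix A. For $L=1$, the column space in (2) is $\{0\}$, so the condition always holds.

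The main theorem of [7, Section 4.2] has the same conclusion under additional hypotheses. It assumes that $\ell$ is twice differentiable, that the $\phi^l_z$ are differentiable almost everywhere, and that

$$
\mathbb E\big[\ell''(f_{\theta^*}(x);y)\,h_L(x)h_L(x)^T\big]\tag{3}
$$

has full rank, which is representation coverage. Theorem 2 therefore contains it.

Two ingredients of our proof come from earlier work. Yun, Sra and Jadbabaie [7, Appendix A, Case 2] observed that later blocks do not see a rank-one change of $V_l$ along a common kernel vector of the $U_l^*$. Kawaguchi and Bengio [3] had used a similar change along the kernel of the output layer. Shamir [5, Lemma 1] used a joint change of $w$ and $V_1$ that, for $w\neq0$, moves a one-block network toward a linear predictor to first order. He treated $w=0$ by a separate Hessian argument.

What we add is to make this motion exact, and to precede it by a step of size $s$ of the output weights along the kernel vector. At a critical point the step costs only $O(s^2)$. In return, a further parameter change of size $O(s)$ can give the linear predictor a weight equal to *any* fixed multiple of $s^2$, so the gain can be made to exceed the cost. This works wherever $w^*$ lies, which removes the case split. It needs only an upper bound on the cost, which removes the matrix (3). It also avoids differentiating under the expectation.

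Counting the columns in (2) gives the architectural corollary of [7], now with no geometric condition on the critical point.

**Corollary 3.** *Under Assumption 1, if $\sum_{l=2}^Lm_l<d_x$, then the conclusion of Theorem 2 holds at every twice-differentiable critical point.*

**Example.** Let $\mathcal P$ be the empirical distribution of $n<d_x$ samples. The matrix (3) has rank at most $n$, so representation coverage fails at every point. Corollary 3 still applies whenever $\sum_{l=2}^Lm_l<d_x$.

## 5 Conclusion

A common kernel vector of the input matrices lets a deep ResNet mix any linear predictor into its output. This fact and convexity prove the theorem of Yun, Sra and Jadbabaie. Of their two geometric conditions, representation coverage can be removed and parameter coverage cannot. Our counterexample concerns the Hessian alternative; we have not addressed the quality of local minima when parameter coverage fails.

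## References

[1] K.-L. Chen, C.-H. Lee, H. Garudadri, and B. D. Rao. ResNEsts and DenseNEsts: Block-based DNN models with improved representation guarantees. arXiv:2111.05496, 2021.

[2] K. He, X. Zhang, S. Ren, and J. Sun. Identity mappings in deep residual networks. In *European Conference on Computer Vision*, 2016.

[3] K. Kawaguchi and Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. *Neural Networks*, 2019. arXiv:1810.09038.

[4] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.

[5] O. Shamir. Are ResNets provably better than linear predictors? In *Advances in Neural Information Processing Systems*, 2018. arXiv:1804.06739.

[6] L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384, 2018.

[7] C. Yun, S. Sra, and A. Jadbabaie. Are deep ResNets provably better than linear predictors? In *Advances in Neural Information Processing Systems*, 2019. arXiv:1907.03922.

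## A Proof of Theorem 2

Write $\mathfrak R^*=\mathfrak R(\theta^*)$, and let $h_l=h_l(x)$ be the block outputs at $\theta^*$. Suppose that $\mathfrak R^*>\mathfrak R_{\rm lin}$, and fix $t\in\mathbb R^{d_x}$ and $\gamma>0$ with $\mathbb E[\ell(t^Tx;y)]\le\mathfrak R^*-\gamma$. By (2), there is a unit vector $a$ with $U_l^*a=0$ for all $l\ge2$. Choose its sign so that $a^Tw^*\ge0$.

**Step 1: An identity.** For $u,b\in\mathbb R^{d_x}$, obtain $\theta(u,b)$ from $\theta^*$ by replacing $w^*$ with $u$ and every $V_l^*$ with $(I-ab^T)V_l^*$. The new block outputs are

$$
\tilde h_l=h_l-ab^T(h_l-x).
$$

This is clear for $l=0$. If it holds for $l-1$, then $\phi^l_{z^*}$ receives the same argument in both networks: for $l=1$ the argument is $x$, and for $l\ge2$ we use $U_l^*a=0$. Hence $\tilde h_l-\tilde h_{l-1}=(I-ab^T)(h_l-h_{l-1})$, which gives the formula for $l$. In particular,

$$
f_{\theta(u,b)}(x)=u^Th_L-(u^Ta)\,b^T(h_L-x).\tag{4}
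$$

**Step 2: A convex combination.** Let $v=w^*+sa$. By (1), there is a constant $C\ge0$ such that $\mathfrak R(\theta(v,0))\le\mathfrak R^*+Cs^2$ for all small $s>0$. Put

$$
\tau=\frac{(C+1)s^2}{\gamma},\qquad u=(1-\tau)v+\tau t,\qquad b=\frac{\tau}{u^Ta}\,t.
$$

Since $u=w^*+sa+O(s^2)$ and $a^Tw^*\ge0$, for small $s$ we have $u^Ta\ge s/2$, and also $0<\tau<1$. So $b$ is well defined and is $O(s)$. Consequently $\delta:=\theta(u,b)-\theta^*$ is $O(s)$.

Substituting into (4) gives

$$
f_{\theta(u,b)}(x)=u^Th_L-\tau\,t^T(h_L-x)=(1-\tau)\,f_{\theta(v,0)}(x)+\tau\,t^Tx.
$$

By convexity of $\ell$,

$$
\mathfrak R(\theta^*+\delta)\le(1-\tau)(\mathfrak R^*+Cs^2)+\tau(\mathfrak R^*-\gamma)\le\mathfrak R^*+Cs^2-\tau\gamma=\mathfrak R^*-s^2.
$$

Since $\delta=O(s)$, expansion (1) now gives $\frac12\delta^T\nabla^2\mathfrak R(\theta^*)\,\delta\le-s^2+o(s^2)$, which is negative for small $s$. Therefore $\lambda_{\min}(\nabla^2\mathfrak R(\theta^*))<0$. ∎
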